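# On the Speed of Uniform Consistency for Discrete and Singular Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let Δₙ be the largest sup-norm distance, over all samples of size n from a k-sided die, between the Bayes estimate and the observed frequencies. By a theorem of Diaconis and Freedman, Δₙ → 0 for every prior of full support, be it smooth, singular or discrete. We determine how fast this can happen for each kind of prior. Let δₙ decrease to 0, with nδₙ nondecreasing and √n δₙ monotone. Some singular prior has Δₙ ≤ δₙ for all large n if and only if ∑δₙ² = ∞. Some discrete prior does if and only if liminf δₙ/√((log log n)/2n) ≥ 1, whatever k may be. A series test decides exactly which points can be atoms. It is less demanding than the Kolmogorov–Erdős test, which turns out to govern the posterior odds.

## 1. Introduction

Diaconis and Freedman (1990) showed that the posterior for a coin or a die concentrates near the observed frequencies on every sample. Their condition on the prior, φ-positivity, admits smooth priors, singular priors, and priors on the rationals. All get the same exponential rate on neighborhoods of fixed size. This paper asks whether the three kinds can be told apart when the neighborhood shrinks. In particular, how close can a Bayesian with a discrete prior stay to the observed frequency, if no sample may be excepted?

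Take a coin first. A beta prior keeps the Bayes estimate within order $1/n$ of the fraction of heads. A singular prior can keep it within $1/\sqrt{n\log n}$, but not within $1/\sqrt{n(\log n)^{1+\epsilon}}$. For discrete priors, the best possible distance is asymptotic to

$$\sqrt{\frac{\log\log n}{2n}}. \tag{1.1}$$

The law of the iterated logarithm explains why a discrete prior can do no better. The main point is that (1.1) is attained, by one prior, on all samples at once. The constant is the same for a die with any number of sides.

On a finer scale the law of the iterated logarithm gives the wrong answer. There are bands around the observed frequency which miss the true value ½ infinitely often, for almost all sequences of fair tosses. Yet a suitable prior with an atom at ½ keeps its estimate inside the band at all large times, on every sequence. We find the exact test for this.

Section 2 states the results for the coin, and section 3 explains where the tests come from. Section 4 constructs the singular priors and proves the main lower bounds. The multinomial theorems are stated in section 5. Priors with atoms are constructed in sections 6 and 7, for coins and dice together. Section 8 has some remarks.

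*History.* The Diaconis–Freedman inequality gives nothing below the scale $\sqrt{(\log n)/n}$; see (8.2). Fudenberg, He and Imhof (2017) bound Bayes estimates on all samples, for densities that behave like powers at the boundary. Fudenberg, Lanzani and Strack (2023) extend the inequality to priors without full support. Berti, Crimaldi, Pratelli and Rigo (2009) compare predictive and empirical distributions, but not in the worst case.

Freedman and Pitman (1990) used a Riesz product to get a singular prior with an asymptotically normal posterior; see also Hartigan (1996). Our theorem on singular priors combines that device with the argument of Kabanov, Liptser and Shiryaev (1977). Its threshold is analogous to the one for symmetric measures (Carleson, 1967; Kahane, 1969).

The closest earlier work on atoms is the method of mixtures of Robbins and Siegmund (1970). Sasai, Miyabe and Takemura (2019) use it to prove the Kolmogorov–Erdős test, and Agrawal and Ramdas (2026) to get pathwise regret bounds. Our result on posterior odds, in the case of a coin and one atom, is near to this method. Van der Pas and Grünwald (2018) obtain risk of order $(\log\log n)/n$ for estimation after consistent model selection. As far as we know, the test for Bayes estimates and the results on discrete priors are new. The iteration in section 6 is modelled on that of Rubio de Francia (1984).

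## 2. The theorems for coin tossing

Let $\mu$ be a prior on $[0,1]$. If $p$ is the fraction of heads in $n$ tosses, write $b(n,p)$ for the posterior mean, and put

$$\Delta_n(\mu)=\max_p |b(n,p)-p|.$$

Set $\Delta_n=\infty$ if some sample has predictive probability 0.

**(2.1) Definition.** A *speed* is a positive sequence $\delta_n\to0$ such that, from some $n$ on, $\delta_n$ is nonincreasing, $n\delta_n$ is nondecreasing, and $\psi_n=\sqrt n\,\delta_n$ is monotone. The prior $\mu$ *has speed* $\delta$ if $\Delta_n(\mu)\le\delta_n$ for all large $n$.

Throughout, $\delta$ is a speed. The beta$(a,a)$ prior has $\Delta_n\le a/n$, so absolutely continuous priors attain every speed. "Singular" refers to Lebesgue measure, and "discrete" means purely atomic.

**(2.2) Theorem.** If $\sum\delta_n^2=\infty$, there is a continuous singular prior with speed $\delta$. If $\sum\delta_n^2<\infty$, every prior with speed $\delta$ is equivalent to Lebesgue measure on $(0,1)$.

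For $0<v\le\frac14$, let

$$I(v)=\sum_n\frac1{n\psi_n}e^{-\psi_n^2/2v},\qquad K(v)=\sum_n\frac{\psi_n}{n}e^{-\psi_n^2/2v}.$$

The second series is that of the Kolmogorov–Erdős test. The first belongs with the moderate deviation series of Davis (1968).

**(2.3) Theorem.** Let $0<\tau<1$ and $v=\tau(1-\tau)$. There is a prior with speed $\delta$ and an atom at $\tau$ if and only if $I(v)<\infty$.

**(2.4) Theorem.** There is a discrete prior with speed $\delta$ if and only if

$$\liminf_{n\to\infty}\ \delta_n\Big/\sqrt{\frac{\log\log n}{2n}}\ \ge1 .$$

As in Diaconis and Freedman, let $R(n,p,\delta_n)$ be the posterior odds for $|\theta-p|<\delta_n$ against $|\theta-p|\ge\delta_n$. It is taken to be 0 if the posterior is undefined.

**(2.5) Theorem.** Suppose $\psi_n\to\infty$, and let $\tau,v$ be as in (2.3). If $K(v)<\infty$, some prior with an atom at $\tau$ has $\min_pR(n,p,\delta_n)\to\infty$. If $K(v)=\infty$, every prior with an atom at $\tau$ has $\liminf_n\min_pR(n,p,\delta_n)=0$.

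**(2.6) Example.** For large $n$, let

$$\delta_n^2=\frac{\log\log n+\gamma\log\log\log n}{2n}.$$

There is a discrete prior with this speed for every real $\gamma$. A prior with this speed can have an atom at $\frac12$ just when $\gamma>\frac12$. With an atom at $\frac12$, the odds can tend uniformly to infinity just when $\gamma>\frac32$.

## 3. Heuristics

Suppose the prior has an atom at $\tau$, and measure distance in units of $1/\sqrt n$. If $p$ is $z$ units from $\tau$, the likelihood at $\tau$ is about $e^{-z^2/2v}$ times its maximum. When $z>\psi=\psi_n$, the atom pulls the estimate out of the band with force

$$(z-\psi)\,e^{-z^2/2v}.$$

This is largest when $z-\psi$ is of order $1/\psi$, and is then of order $\psi^{-1}e^{-\psi^2/2v}$.

Prior mass near $p$ pulls the other way, with leverage $\psi$. So mass of order $\psi^{-2}e^{-\psi^2/2v}$ per unit length is needed, about $\psi$ units from the atom. While $n$ quadruples, the place where it is needed moves by order $\psi$ units. Each quadrupling therefore costs $\psi^{-1}e^{-\psi^2/2v}$, and the total cost is $I(v)$.

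For the odds, leverage is no help: the mass near $p$ has to outweigh the atom. That costs a further factor $\psi^2$, and gives $K(v)$.

The added mass pulls too, on other samples, so more must be added. If the series converges, each round of repairs is much cheaper than the last, and the total is small. Finally, the added mass can itself be broken into atoms, each with its own repairs. This leads to discrete priors.

## 4. Proofs for the coin

The posterior is proportional to $e^{-nD(p,\theta)}\mu(d\theta)$, where

$$D(p,\theta)=p\log\frac p\theta+(1-p)\log\frac{1-p}{1-\theta}=\int_\theta^p\frac{p-s}{s(1-s)}\,ds .$$

With $y=|p-\theta|$, the integral shows that

$$D\ge2y^2,\qquad \frac{y^2}{2[\theta(1-\theta)+y]}\le D\le\frac{y^2}{2[\theta(1-\theta)-y]}, \tag{4.1}$$

the last inequality holding when its denominator is positive. *Block* $m$ is the set of $n$ with $4^m\le n<4^{m+1}$. The letters $c,C$ denote positive constants which may change from line to line.

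### Proof of (2.2): the convergent case

Let $\mu$ have speed $\delta$. Let $P$ and $P'$ be the laws of the infinite sequence of tosses under $\mu$ and under the uniform prior. Both charge every finite string. Their predictive probabilities at time $n$ differ by $O(\delta_n+1/n)=O(\delta_n)$.

Let $\Lambda_n$ be the likelihood ratio of $P$ to $P'$ for the first $n$ tosses, and write $\Lambda_{n+1}=\Lambda_n(1+\xi_{n+1})$. Under $P'$, the $\xi_n$ are martingale differences.

Let $\Omega$ be the event that the frequencies converge to an interior point. On $\Omega$, the predictive probabilities stay away from 0, so all possible values of $\xi_{n+1}$ are $O(\delta_n)$. Thus the conditional variances and the $\xi_n^2$ have finite sums on $\Omega$. It follows that $\sum\xi_n$ converges, and $\Lambda_n$ has a finite positive limit, $P'$-almost surely on $\Omega$.

The same argument applies to $1/\Lambda_n$ under $P$. Hence $P$ and $P'$ are equivalent on $\Omega$. The prior is the law of the limiting frequency, so the result follows. □

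### Proof of (2.2): the divergent case

If $\psi_n$ is nondecreasing, replace $\delta_n$ by the smaller speed $c/\sqrt n$. So we may assume $\psi_n$ is nonincreasing. Divergence of $\sum\delta_n^2$ forces $n\delta_n\to\infty$.

Fix a small $\epsilon>0$. Put $a_m=\epsilon\psi_{16^m}$, using only $m$ so large that the monotonicity conditions apply. Then $a_m\le\frac12$ is nonincreasing, $4^ma_m$ is nondecreasing, and $\sum a_m^2=\infty$.

Let $\mathcal M=\{m:a_m\ge a_{m-1}/2\}$. The $a_m$ with $m\notin\mathcal M$ decrease geometrically, so $\sum_{\mathcal M}a_m^2=\infty$. Along $\mathcal M$, the numbers $4^ma_m$ at least double at each step. So

$$\sum_{m\in\mathcal M,\ m\le M}4^ma_m\le2\cdot4^Ma_M. \tag{4.2}$$

Let

$$F_L(\theta)=\prod_{m\in\mathcal M,\ m\le L}\big(1+a_m\cos(2\pi4^m\theta)\big).$$

A Riesz product whose frequency ratios are at least 3, and whose coefficients lie in $[-1,1]$ and are not square summable, converges weakly to a continuous singular probability (Zygmund, 1959, V.7). Let $\rho$ be the limit of $F_L(\theta)\,d\theta$.

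Fix a large $n$, and any $p$. Let $\kappa$ be the posterior density for the uniform prior, with mean $\bar\theta$ and standard deviation $s$. Then $|\bar\theta-p|\le1/n$ and $s\le1/\sqrt n$. Put $X=(\theta-\bar\theta)/s$. Since $\kappa$ is log concave,

$$\kappa(\theta)\le Cs^{-1}e^{-c|X|}$$

with absolute constants. Let $M$ be the least integer with $4^M\ge1/s$, and let $a=a_M$. Then $a\le\epsilon\psi_n$, because $16^M\ge n$.

*Low frequencies.* By (4.2), $|F_M'/F_M|\le Ca/s$. So $|\log(F_M(\theta)/F_M(\bar\theta))|\le Ca|X|$. Put $W_r=X^r\kappa F_M/F_M(\bar\theta)$ for $r=0,1$. If $\epsilon$ is small,

$$\int_0^1W_0=1+O(a),\qquad\int_0^1W_1=O(a),\qquad\int_0^1|W_r'|\le C/s.$$

For the last bound, note that $\kappa$ is unimodal. Its variation over $\{j\le X\le j+1\}$ is therefore at most $Cs^{-1}e^{-c|j|}$.

*High frequencies.* For $L>M$, write $F_L=F_M(1+\Phi')$ with $\Phi(0)=0$. Group the terms of $\Phi'$ by their largest index $m>M$. The $m$th group is a cosine polynomial with integer frequencies at least $4^m/2$, and its coefficients add up to at most $a(3/2)^{m-M}$. Hence $\Phi(1)=0$ and $|\Phi|\le Ca4^{-M}\le Cas$. Integration by parts gives $\int W_r\Phi'=O(a)$.

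Let $L\to\infty$. The Bayes estimate for $\rho$ is within $Cas\le C\epsilon\delta_n$ of $\bar\theta$. For small $\epsilon$, therefore,

$$\Delta_n(\rho)\le\delta_n/2\quad\text{for all large }n. \tag{4.3}$$

□

### Proof of necessity in (2.3)

Let $\mu$ have speed $\delta$ and an atom at $\tau$. If $\psi_n$ is bounded, replace it by a constant upper bound which is at least 8. Otherwise replace it by $\max(\psi_n,8)$. Now $\psi_n$ is nondecreasing and $\delta_n$ is still nonincreasing, from some $n$ on.

Put $T_m=\psi_{4^{m+1}}$. We will show that

$$\sum_mT_m^{-1}e^{-T_m^2/2v}<\infty. \tag{4.4}$$

This forces $T_m\to\infty$, so only finitely many $\psi_n$ were changed, and $I(v)<\infty$ follows by monotonicity.

Call $m$ *good* if $T_m\le m$ and $T_m\le T_{m-1}+1$. The terms of (4.4) with $T_m>m$ have a finite sum. So do those with $T_m>T_{m-1}+1$, since these $T_m$ are more than 1 apart.

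Let $m$ be good and large, let $T=T_m$, and let $n$ be in block $m$. Choose the least frequency $p$ for which $z_n=\sqrt n(p-\tau)$ is at least $T+1/T$. Then $z_n\le T+1/T+n^{-1/2}\le T+1$. By (4.1) and $T\le m$,

$$nD(p,\tau)\le T^2/2v+C.$$

The Bayes estimate is at least $p-T/\sqrt n$. So

$$\int\big[\sqrt n(\theta-\tau)-1/T\big]\,e^{-nD(p,\theta)}\mu(d\theta)\ge0.$$

Keep only the atom among the negative contributions, and apply (4.1) to the positive ones. Then divide by $n$ and sum over the block:

$$c\,\mu\{\tau\}\,T^{-1}e^{-T^2/2v}\le\int_{\theta>\tau}V_m(\theta-\tau)\,\mu(d\theta), \tag{4.5}$$

where

$$V_m(y)=\sum_{n\text{ in block }m}\frac y{\sqrt n}\,e^{-2(y\sqrt n-z_n)^2}.$$

The increments of $y\sqrt n$ lie between $y/(3\sqrt n)$ and 1. Comparison with an integral gives

$$V_m(y)\le C\int_{2^my}^{2^{m+1}y}e^{-(u-T)^2}du\le C\min\Big(\frac y{d_m},\frac{d_m}y\Big),\qquad d_m=2^{-m}T_m.$$

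The sequence $d_m=2\delta_{4^{m+1}}$ is nonincreasing, and $d_m\le\frac9{16}d_{m-1}$ when $m$ is good. So the sum of $V_m(y)$ over large good $m$ is bounded, uniformly in $y$. Now (4.4) follows from (4.5). □

The rest of (2.3)–(2.5) is the case $k=2$ of the next section.

## 5. The theorems for the multinomial

Let $S$ be the simplex of probability vectors with $k\ge2$ coordinates, and let $\|\cdot\|$ be the sup norm. Define $\Delta_n$, speed, and $R$ as before, with $\|\cdot\|$ in place of absolute value. Put

$$v(\tau)=\max_i\tau_i(1-\tau_i).$$

Thus $0<v(\tau)\le\frac14$ unless $\tau$ is a vertex. A point mass at a vertex gets posterior weight only when $p$ is that vertex. It can be added to any prior without increasing $\Delta_n$, so vertices will be left aside.

**(5.1) Theorem.** Theorem (2.2) holds for every $k$, with the interior of $S$ in place of $(0,1)$.

**(5.2) Theorem.** Let $E\subset S$ be nonempty and countable, and contain no vertex. There is a prior with speed $\delta$ whose set of atoms is $E$ if and only if $I(v(\tau))<\infty$ for all $\tau\in E$. The prior can be taken discrete if and only if, in addition, $E$ is dense.

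**(5.3) Corollary.** Theorem (2.4) holds for every $k$, with the same constant.

**(5.4) Corollary.** The priors with speed $\delta$ are dense among all priors, in variation distance, if and only if $I(\frac14)<\infty$.

**(5.5) Theorem.** Suppose $\psi_n\to\infty$. Then (5.2) remains true if $I$ is replaced by $K$, and "speed $\delta$" by "$\min_pR(n,p,\delta_n)\to\infty$". If a prior has an atom at a non-vertex $\tau$ with $K(v(\tau))=\infty$, then $\liminf_n\min_pR(n,p,\delta_n)=0$.

## 6. Cushioning an atom

This section constructs the repairs described in section 3. Assume that $\psi_n\to\infty$. Write $[\tau]$ for point mass at $\tau$. Measures are finite and nonnegative, but need not have mass 1.

### Geometry

Let $d=k-1$ and $D(p,\theta)=\sum p_i\log(p_i/\theta_i)$. Let $h(p,\theta)$ be the Euclidean distance between $(\sqrt{p_i})$ and $(\sqrt{\theta_i})$. As is well known,

$$\|p-\theta\|\le h(p,\theta),\qquad h(p,\theta)^2\le D(p,\theta).$$

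Let $J$ be the Dirichlet$(\frac12,\dots,\frac12)$ distribution. In square root coordinates, it is uniform on an orthant of the sphere. Uniformly in $p\in S$ and $0<r\le1$,

$$cr^d\le J\{D(p,\cdot)\le r^2\}\le J\{h(p,\cdot)\le r\}\le Cr^d. \tag{6.1}$$

Only the first inequality needs proof. Take $r\le\frac12$, and let $p_i'=(1-r^2)p_i+r^2/k$. Then $h(p,p')^2\le2r^2$. The cap $h(\theta,p')\le r/(2\sqrt k)$ lies inside the orthant, so its measure is at least $cr^d$. On the cap, $\theta_i\ge p_i'/4\ge p_i/6$, and so

$$D(p,\theta)\le\sum(p_i-\theta_i)^2/\theta_i\le Ch(p,\theta)^2\le Cr^2.$$

Rescaling $r$ proves (6.1). It follows that, for fixed $a>d$ and all $n\ge1$,

$$cn^{-d/2}\le\int\big(1+\sqrt n\,h(p,\theta)\big)^{-a}J(d\theta)\le Cn^{-d/2}. \tag{6.2}$$

### A linear criterion

Put $t_m=\min(\psi_{4^m},m)$. We use only $m\ge m_0$, where $m_0$ is so large that $\psi_n$ is nondecreasing for $n\ge4^{m_0}$, and $t_{m_0}\ge1$. It will be increased twice below, in a way that depends only on $k$ and $\delta$. Two cases are treated together:

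$$\begin{aligned}&\text{estimates:}&\ell_m(z)&=z/t_m,&w_m(v)&=t_m^{-1}e^{-t_m^2/2v};\\&\text{odds:}&\ell_m(z)&=B_m1\{z\ge t_m\},&w_m(v)&=B_mt_me^{-t_m^2/2v}.\end{aligned}$$

Here $1\le B_m\le\sqrt{t_m}$ and $B_m\to\infty$. In both cases $\ell_m(z)\le\eta_mz$, where $\eta_m=t_m^{-1/2}$ decreases to 0.

For $n$ in block $m$, and $p$ a possible frequency vector at time $n$, let

$$G_{n,p}(\mu)=\int\big[1-\ell_m(\sqrt n\|\theta-p\|)\big]\,e^{-nD(p,\theta)}\mu(d\theta).$$

Say that $\mu$ *passes at* $n$ if $G_{n,p}(\mu)\ge0$ for every $p$. This property is preserved by sums, mixtures, and limits in variation.

Suppose $\mu$ charges the interior of $S$ and passes at $n$. In the first case, the posterior mean of $\|\theta-p\|$ is at most $t_m/\sqrt n\le\delta_n$, so $\Delta_n\le\delta_n$. In the second case, $R(n,p,\delta_n)\ge B_m-1$.

The negative term in the integrand is controlled by

$$\ell_m(\sqrt n\|\theta-p\|)\,e^{-nD(p,\theta)}\le\eta_mye^{-y^2}\le\eta_me^{-y^2/2},\qquad y=\sqrt n\,h(p,\theta). \tag{6.3}$$

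### Pads

For $q\in S$, the *pad* $\beta_{m,q}$ is the probability whose density with respect to $J$ is proportional to $(1+2^mh(\theta,q))^{-2k}$. By (6.2),

$$\int(2^mh(\theta,q))^k\,\beta_{m,q}(d\theta)\le C. \tag{6.4}$$

**(6.5) Lemma.** If $m_0$ is large enough, the following hold for $m\ge m_0$.

a) $\beta_{m,q}$ passes at every $n\ge4^m$.

b) $G_{n,p}(\beta_{m,q})\ge c_0$ if $n$ is in block $m$ and $h(p,q)\le2^{-m}$. Here $c_0>0$ depends only on $k$.

c) $G_{n,p}(J)\ge cn^{-d/2}$ for all $n\ge4^{m_0}$ and all $p$.

*Proof.* Let $f$ be the density of the pad, and let $y$ be as in (6.3). Since $2^m\le\sqrt n$, the ratio $f(\theta)/f(p)$ lies between $(1+y)^{-2k}$ and $(1+y)^{2k}$. By (6.1)–(6.3),

$$G_{n,p}(\beta_{m,q})\ge(c-C\eta_m)f(p)\,n^{-d/2}.$$

This proves a). In b), $f(p)\ge c2^{md}\ge cn^{d/2}$. For c), use the same argument with $f=1$. □

### One round of repairs

Let $Q_m$ be a maximal $2^{-m}$-separated subset of $S$ in the metric $h$. By (6.1), a ball of radius $r2^{-m}$, with $r\ge1$, contains at most $Cr^d$ points of $Q_m$.

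For $q\in Q_m$, let $a_m(\theta,q)$ be the largest value of $(-G_{n,p}([\theta]))_+$ over $n$ in block $m$ and frequency vectors $p$ with $h(p,q)\le2^{-m}$. It is 0 if there are no such pairs. Define

$$A_m\mu=c_0^{-1}\sum_{q\in Q_m}\Big(\int a_m(\theta,q)\,\mu(d\theta)\Big)\beta_{m,q}.$$

Every $p$ is within $2^{-m}$ of some $q\in Q_m$. So (6.5a,b) give:

$$\text{for every }\mu,\text{ the measure }\mu+A_m\mu\text{ passes throughout block }m. \tag{6.6}$$

From (6.3) we have the crude bound

$$a_m(\theta,q)\le C\eta_m\exp\big(-4^mh(\theta,q)^2/4\big). \tag{6.7}$$

The next lemma gives the sharp cost.

**(6.8) Lemma.** Let $0<v\le\frac14$. If $v(\theta)\le v+2^{-m/2}$, the mass of $A_m[\theta]$ is at most $Cw_m(v)$, where $C$ depends only on $k$ and $v$.

*Proof.* If $\theta$ is a vertex, then $A_m[\theta]=0$. Suppose it is not. Write $t=t_m$ and $H=w_m(v)/t$.

Let $n$ be in block $m$, and let $p$ be a frequency vector. Choose $i$ with $|p_i-\theta_i|=\|p-\theta\|$. Put $z=\sqrt n|p_i-\theta_i|$, and let $D_i=D(p_i,\theta_i)$ be the relative entropy for a coin. We claim that

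$$(\ell_m(z)-1)_+\,e^{-nD_i}\le CH. \tag{6.9}$$

Suppose first that $|p_i-\theta_i|\le2^{-m/2}$. By (4.1), $nD_i\ge z^2/2v'$, where $v'=v+2^{1-m/2}$. The left side of (6.9) vanishes unless $z=t+u$ with $u\ge0$. For the odds, it is then at most $B_me^{-t^2/2v'}$. For estimates, it is at most

$$(u/t)\,e^{-tu/v'}e^{-t^2/2v'}\le Ct^{-2}e^{-t^2/2v'}.$$

Since $t\le m$, replacing $v'$ by $v$ changes these bounds by a bounded factor.

Suppose next that $|p_i-\theta_i|>2^{-m/2}$. Then $z>2^{m/2}$, and the left side is at most $ze^{-2z^2}\le\exp(-2^m)$. On the other hand, $H\ge m^{-2}e^{-m^2/2v}$. This proves (6.9).

Let $\Gamma_i$ be the segment from the $i$th vertex through $\theta$ to the opposite face. Let $p^*$ be the point of $\Gamma_i$ with $p_i^*=p_i$. Direct calculation gives

$$D(p,\theta)=D_i+D(p,p^*),$$

and the last term is at least $h(p,\Gamma_i)^2$. With (6.9), this yields

$$a_m(\theta,q)\le CH\sum_i\exp\big(-4^mh(q,\Gamma_i)^2/2\big). \tag{6.10}$$

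Put $r=t\sqrt{8/v}$. By (6.7), the $q$ with $2^mh(q,\theta)>r$ contribute at most $Ce^{-r^2/8}=Ce^{-t^2/v}\le Cw_m(v)$.

For each remaining $q$, the nearest point of $\Gamma_i$ is within $2r2^{-m}$ of $\theta$. In square root coordinates $\Gamma_i$ is a quarter circle, so this part of it is covered by $Cr$ balls of radius $2^{-m}$. For $j\ge1$, then, at most $Crj^d$ of the remaining $q$ have $2^mh(q,\Gamma_i)\le j$. By (6.10), the remaining $q$ contribute at most $CHr\le Cw_m(v)$. □

### The cushion

**(6.11) Proposition.** There are measures $\mu_m^\tau$, for $m\ge m_0$ and $\tau\in S$, depending measurably on $\tau$, with the following properties whenever $v(\tau)\le v$ and $\sum_mw_m(v)<\infty$.

a) $\mu_m^\tau$ passes at every $n\ge4^m$.

b) $\mu_m^\tau$ is $[\tau]$ plus an absolutely continuous measure, the *cushion*. The cushion has mass at most $\epsilon_m(v)<\infty$, where $\epsilon_m(v)\to0$.

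c) $\mu_m^\tau-\mu_{m+1}^\tau$ has a bounded nonnegative density with respect to $J$.

d) $\int(2^mh(\theta,\tau))^k\,\mu_m^\tau(d\theta)\le1+\epsilon_m(v)$.

*Proof.* Work from fine scales to coarse ones. Fix $L$, start with $\nu_{L+1}=[\tau]$, and put

$$\nu_m=\nu_{m+1}+A_m\nu_{m+1}\qquad(m_0\le m\le L).$$

Let $Z_m$ be the mass of $\nu_m$, and let $Y_m=\int(2^mh(\theta,\tau))^k\nu_m(d\theta)$. By (6.4) and (6.7),

$$\int\big[1+(2^mh(\theta',\tau))^k\big]\,A_m[\theta](d\theta')\le C\eta_m\big[1+(2^mh(\theta,\tau))^k\big].$$

This $C$ depends only on $k$. Increase $m_0$ so that $C\eta_m\le\frac12$. Then

$$Y_m\le2^{-k}Y_{m+1}+\tfrac12\big(Z_{m+1}+2^{-k}Y_{m+1}\big).$$

Since $Y_{L+1}=0$, downward induction gives $Y_m\le Z_m$.

Lemma (6.8) applies to every $\theta$ with $h(\theta,\tau)\le2^{-m/2}$. By Markov's inequality, the other $\theta$ have $\nu_{m+1}$-mass at most $2^{-mk/2}Y_{m+1}\le2^{-m}Z_{m+1}$. For each of them, $A_m[\theta]$ has mass at most 1. Consequently

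$$Z_m\le\big(1+Cw_m(v)+2^{-m}\big)Z_{m+1},$$

and so

$$Z_m\le\prod_{l\ge m}\big(1+Cw_l(v)+2^{-l}\big).$$

Call this product $1+\epsilon_m(v)$.

The operators $A_m$ are positive, so $\nu_m$ increases with $L$. Let $\mu_m^\tau$ be its limit. Claims b) and d) follow. By monotone convergence,

$$\mu_m^\tau=\mu_{m+1}^\tau+A_m\mu_{m+1}^\tau.$$

The last term is a finite combination of pads, which proves c).

For a), let $n$ be in block $l\ge m$. By (6.6), $\mu_l^\tau$ passes at $n$. The difference $\mu_m^\tau-\mu_l^\tau$ is a nonnegative combination of pads with indices below $l$, and these pass at $n$ by (6.5a). □

## 7. Proofs for the multinomial

### The proof of (5.1)

The convergent case is proved exactly as in section 4.

For the divergent case, give $\theta_1$ the prior $\rho$ of (4.3). Let $(\theta_2,\dots,\theta_k)/(1-\theta_1)$ be independent of $\theta_1$, and uniform on its simplex. This prior is continuous and singular. The Bayes estimate $b_1$ is the one for the coin, and for $i>1$,

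$$b_i=(1-b_1)\,\frac{np_i+1}{n-np_1+k-1}.$$

Hence $|b_i-p_i|\le|b_1-p_1|+k/n$. This is at most $\delta_n$ for large $n$, because $n\delta_n\to\infty$. □

### Necessity in (5.2) and (5.5)

Let $\mu$ have an atom at $\tau$, and choose $i$ with $\tau_i(1-\tau_i)=v(\tau)>0$.

The posterior mean of $\theta_i$ given $p_i$ alone is an average of its posterior means given all of $p$. So if $\mu$ has speed $\delta$, the marginal prior of $\theta_i$ has speed $\delta$ too. Section 4 now shows that $I(v(\tau))<\infty$.

For the odds we use the Kolmogorov–Erdős test (Erdős, 1942; Feller, 1943). For tosses of a coin with success probability $\tau_i$, and nondecreasing $\psi_n$, it says that $p_i-\tau_i>\psi_n/\sqrt n$ infinitely often with probability 1 if $K(\tau_i(1-\tau_i))=\infty$. When the data are drawn from $\tau$, the posterior mass of $\{\tau\}$ tends to 1 almost surely, by martingale convergence. So $R(n,p,\delta_n)\to0$ along the times at which $p_i-\tau_i>\delta_n$.

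It remains to see that the atoms of a discrete prior must be dense. If $\min_pR\to\infty$, the prior clearly has full support. Suppose instead that $\Delta_n\to0$, and that the support misses an interior point $p'$. Let $\theta^*$ minimize $D(p',\cdot)$ on the support. It is an interior point, since the prior charges the interior. Put $p=(p'+\theta^*)/2$. Then

$$D(p,\theta)=\text{constant}+\tfrac12D(p',\theta)+\tfrac12D(\theta^*,\theta),$$

so $\theta^*$ is the only minimizer of $D(p,\cdot)$ on the support.

Take frequency vectors tending to $p$. The log likelihood is then $(1+o(1))\,n\sum p_i\log\theta_i$, uniformly in $\theta$. Thus the posterior concentrates at $\theta^*$, and the Bayes estimate tends to $\theta^*\ne p$. This is a contradiction. □

### Sufficiency in (5.2) and (5.5)

In (5.2), convergence of $I(v)$ forces $\psi_n\to\infty$, so section 6 applies to both theorems. The functions $x^{\pm1}e^{-x^2/2v}$ decrease for $x\ge1$. Comparison with block $m-1$ of the series $I$ or $K$ therefore gives

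$$\sum_mw_m(v(\tau))<\infty\quad\text{for all }\tau\in E.$$

For the odds, $B_m$ must tend to infinity slowly enough. One choice serves for the countably many $\tau$, by a diagonal argument.

If $c_\tau>0$ are small enough, $J+\sum_{\tau\in E}c_\tau\mu_{m_0}^\tau$ is finite. It passes at all $n\ge4^{m_0}$, and its set of atoms is $E$. Normalizing gives the required prior.

Now suppose $E$ is dense. Then $\sum w_m(v)<\infty$ for every $v<\frac14$. Call a measure *admissible* if $G_{n,p}>0$ for all $n\ge4^{m_0}$ and all $p$, and it has the form

$$\mu=\alpha+fJ,\qquad\alpha=\sum_{\tau\in E_0}c_\tau\mu_M^\tau.$$

Here $E_0\subset E$ is finite, $c_\tau>0$, and $f\ge0$ is bounded. By (6.5c), $J$ is admissible. By (6.11c), $M$ can be raised at will without changing $\mu$, the difference being absorbed into $f$.

**(7.1) Lemma.** Let $\mu$ be admissible, $\tau^*\in E$, and $\epsilon>0$. There is an admissible $\mu'$ with these properties:

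a) Its discrete part is at least that of $\mu$, and charges $\tau^*$.

b) Its continuous part has mass less than $\epsilon$.

c) Its total mass exceeds that of $\mu$ by less than $\epsilon$.

*Proof.* Raise $M$ until the cushions in $\alpha$ have total mass less than $\epsilon/4$. Choose $v<\frac14$ so that $fJ$ gives mass less than $\epsilon/4$ to the complement of the open set $U=\{\theta:v(\theta)<v\}$.

For $l\ge M$, choose a measurable map $\pi_l:U\to E\cap U$ with finite range and $h(\theta,\pi_l\theta)\le2^{-l}$. Put

$$\sigma_l=\int_U\mu_l^{\pi_l\theta}f(\theta)\,J(d\theta)+f1_{U^c}J+\tfrac\epsilon4J. \tag{7.2}$$

By (6.11b), $\sigma_l$ converges weakly to $(f+\epsilon/4)J$ as $l\to\infty$.

We claim there is an $N$, not depending on $l$, such that $G_{n,p}(\sigma_l)>0$ for all $n\ge N$ and all $p$. Let $n$ be in block $m$. The third term of (7.2) contributes at least $c\epsilon n^{-d/2}$. By (6.2) and (6.3), the second contributes at least $-C\eta_m(\sup f)n^{-d/2}$. If $n\ge4^l$, the first term passes.

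If $n<4^l$, the triangle inequality shows that the right side of (6.3), evaluated at $\theta'$, is at most

$$C\eta_m\big(1+\sqrt n\,h(p,\theta)\big)^{-k}\big(1+2^lh(\theta,\theta')\big)^k.$$

By (6.11b,d), the integral of the last factor against $\mu_l^{\pi_l\theta}(d\theta')$ is bounded, uniformly in $\theta$ and $l$. Since $k>d$, (6.2) shows that the first term also contributes at least $-C\eta_m(\sup f)n^{-d/2}$. As $\eta_m\to0$, the claim follows.

Take $N\ge4^M$. Then $G_{n,p}(\alpha+\sigma_l)>0$ for $n\ge N$. Only finitely many pairs $(n,p)$ have $4^{m_0}\le n<N$. For each, the integrand defining $G_{n,p}$ is bounded and lower semicontinuous, so

$$\liminf_{l\to\infty}G_{n,p}(\alpha+\sigma_l)\ge G_{n,p}(\mu)+\tfrac\epsilon4G_{n,p}(J)>0.$$

Thus $\alpha+\sigma_l$ is admissible for large $l$. Take $l$ so large that the cushions in (7.2) also have total mass less than $\epsilon/4$. Finally, let $\mu'$ be $\alpha+\sigma_l$ plus a sufficiently small positive multiple of $\mu_{m_0}^{\tau^*}$. □

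Start from $J$ and apply the lemma repeatedly, with $\epsilon=2^{-j}$ at stage $j$, and with $\tau^*$ running through $E$. The discrete parts increase, the total masses stay bounded, and the masses of the continuous parts tend to 0. So the measures converge in variation to a discrete measure whose set of atoms is $E$. The limit charges the interior and passes at all $n\ge4^{m_0}$. Normalizing completes the proof of (5.2) and (5.5). □

### The proofs of (5.3) and (5.4)

By the results just proved, a discrete prior with speed $\delta$ exists if and only if $I(v)<\infty$ for all $v<\frac14$. For sufficiency, take $E$ countable and dense in $\{0<v(\theta)<\frac14\}$.

If $I(v)<\infty$, monotonicity shows that $(\log n)\,\psi_n^{-1}e^{-\psi_n^2/2v}$ is bounded. Hence $\liminf\psi_n^2/\log\log n\ge2v$. Conversely, if this lower limit exceeds $2v$, then $I(v)<\infty$. So the condition for existence is $\liminf\psi_n^2/\log\log n\ge\frac12$, which proves (5.3).

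If $I(\frac14)<\infty$ and $\nu$ is any prior, then $\int\mu_m^\tau\,\nu(d\tau)+\epsilon J$ passes at all $n\ge4^m$. It differs from $\nu$ by a measure of mass at most $\epsilon_m(\frac14)+\epsilon$. Conversely, take $\tau$ with $v(\tau)=\frac14$. Any prior close to $[\tau]$ in variation has an atom at $\tau$, so it can have speed $\delta$ only if $I(\frac14)<\infty$. This proves (5.4). □

## 8. Some facts about speeds

**(8.1) Remark.** For every prior that charges the interior, $n\Delta_n$ is nondecreasing. Indeed, under the predictive law, $b$ is a martingale and is also the conditional mean of the next increment of the count vector $np$. So $n(b-p)$ is a martingale, and its largest possible norm cannot decrease. Since $\Delta_1>0$, no prior beats order $1/n$. This is the reason for requiring $n\delta_n$ to be nondecreasing.

**(8.2) Remark.** The speeds (1.1) cannot be reached through the Diaconis–Freedman inequality. For a coin, its lower bound on $R(n,p,x)$ is $\phi(x^*)e^{n(1-\epsilon)g(x)}$, where $x^*\le x<\frac14$ and $g(x)<3x^2$. Counting disjoint intervals shows that $\phi(x^*)\le2x$ whenever a φ-positive prior exists. So the bound exceeds 1 only if $3nx^2>\log(1/2x)$, which requires $x\ge c\sqrt{(\log n)/n}$.

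**(8.3) Remark.** The proof of (5.2) gives more than was stated. For the priors constructed there, the posterior expectation of $\|\theta-p\|$ is at most $\delta_n$, for all large $n$ and all $p$. So once the prior has an atom away from the vertices, this stronger requirement leads to the same test. Without atoms it does not: the uniform prior has $\Delta_n$ of order $1/n$, while its posterior spread is of order $1/\sqrt n$.

Two questions are left open. The tests $I$ and $K$ were derived for the sup norm, and other norms may change the powers of $\psi_n$. Also, when $\psi_n$ is constant, singular priors are possible but interior atoms are not. We do not know the smallest Hausdorff dimension that a prior with such a speed can have.

## References

S Agrawal & A Ramdas (2026). Cover meets Robbins while betting on bounded data: ln n regret and almost sure ln ln n regret. arXiv:2604.20172

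P Berti, I Crimaldi, L Pratelli & P Rigo (2009). Rate of convergence of predictive distributions for dependent data. *Bernoulli* 15 1351–1367

L Carleson (1967). On mappings, conformal at the boundary. *J Analyse Math* 19 1–13

JA Davis (1968). Convergence rates for the law of the iterated logarithm. *Ann Math Statist* 39 1479–1485

P Diaconis & D Freedman (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann Statist* 18 1317–1327. Also Technical Report 137, Statistics Department, Berkeley, 1988

P Erdős (1942). On the law of the iterated logarithm. *Ann Math* 43 419–436

W Feller (1943). The general form of the so-called law of the iterated logarithm. *Trans Amer Math Soc* 54 373–402

D Freedman & J Pitman (1990). A measure which is singular and uniformly locally uniform. *Proc Amer Math Soc* 108 371–381

D Fudenberg, K He & LA Imhof (2017). Bayesian posteriors for arbitrarily rare events. *Proc Natl Acad Sci* 114 4925–4929

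D Fudenberg, G Lanzani & P Strack (2023). Pathwise concentration bounds for Bayesian beliefs. *Theoretical Economics* 18 1585–1622

JA Hartigan (1996). Locally uniform prior distributions. *Ann Statist* 24 160–173

YuM Kabanov, RSh Liptser & AN Shiryaev (1977). On the question of absolute continuity and singularity of probability measures. *Math USSR Sbornik* 33 203–221

JP Kahane (1969). Trois notes sur les ensembles parfaits linéaires. *Enseignement Math* 15 185–192

H Robbins & D Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann Math Statist* 41 1410–1429

JL Rubio de Francia (1984). Factorization theory and $A_p$ weights. *Amer J Math* 106 533–547

T Sasai, K Miyabe & A Takemura (2019). Erdős–Feller–Kolmogorov–Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach. *Ann Probab* 47 1136–1161

S van der Pas & P Grünwald (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statistica Sinica* 28 229–253

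A Zygmund (1959). *Trigonometric Series*, 2nd ed, Vol I. Cambridge University Press
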